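# Weighted AdaGrad with Provable Momentum Acceleration in Non-Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum is added to AdaGrad to make it faster, yet the standard non-convex bounds for the combination deteriorate as the momentum factor grows. We give a weighted AdaGrad method with self-normalized Nesterov momentum, called AdaSNM, in which momentum provably accelerates. Suppose that the curvature of the objective lies between $-\rho$ and $L$, the initial gap is $\Delta$, and the noise level is $\sigma$. Then AdaSNM finds an $\varepsilon$-stationary point with $\mathcal O(\sqrt{L\rho}\,\Delta/\varepsilon^2+\rho\Delta\sigma^2/\varepsilon^4)$ stochastic gradients, plus the cost of the convex problem up to logarithms. Both leading terms match known lower bounds. One proof covers scalar, coordinate-wise and matrix learning rates, and the best preconditioner may vary from place to place. The same leading terms are attained, with no logarithmic loss, by a version that knows none of $L,\rho,\sigma,\Delta$ and uses no function values.

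## I. Introduction

We study the stochastic program

$$\min_{x}\ f(x)=\mathbb E_z[F(x,z)],\qquad f(x_0)-\inf f\le\Delta, \tag{1}$$

where $f$ is smooth, possibly non-convex, and accessible only through noisy gradients. The aim is a point whose gradient has norm at most $\varepsilon$.

Two devices are routinely added to stochastic gradient descent (SGD) for this task. AdaGrad [2] learns a separate learning rate for each coordinate. Nesterov momentum [3], with a factor $\mu\in[0,1)$, accelerates convergence on convex problems. Shen et al. [1] asked whether one method can have both benefits in the non-convex stochastic setting. Their method, AdaUSM, combines weighted gradient accumulation with heavy ball or Nesterov momentum, and they proved that it converges. However, their bound multiplies the smoothness constant $L$ by $(1-\mu)^{-3}$. Défossez et al. [4] obtained a factor $(1-\mu)^{-1}$ for a related method, which still increases with $\mu$. This leaves the following question.

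*Can momentum make an AdaGrad-type method faster on smooth non-convex stochastic problems, while the method keeps its adaptivity?*

If nothing is known beyond $L$-smoothness, tuned SGD is already optimal [22]. We therefore distinguish the upper curvature $L$ from the negative curvature $\rho\in[0,L]$. Convex problems have $\rho=0$, and every $L$-smooth problem has $\rho\le L$. The target is

$$N=\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}+\frac{\rho\Delta\sigma^2}{\varepsilon^4} \tag{2}$$

oracle calls. Compared with the SGD bound, this divides the first term by $\sqrt{L/\rho}$ and the second by $L/\rho$. We make three contributions.

- We introduce AdaSNM, a single-loop method with one stochastic gradient per step. In its bound, $L$ is multiplied by $1-\mu$, and only the negative curvature limits the momentum (Theorem 1).
- We prove that AdaSNM, followed by a learning-rate cooldown, attains (2) in the gradient norm, up to an additive convex cost (Theorem 2 and Corollary 1). Because recent gradients receive more weight, the constants $L$ and $\sigma$ are those of the best *local* preconditioner.
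- We attain the same leading terms without knowing any problem constant (Theorem 3). To our knowledge, a result of this kind without multiplicative logarithms is new even for $\rho=L$.

**Related Works.** Non-convex analyses that exhibit the benefit of coordinate-wise learning rates [5], [6] are not accelerated. The accelerated adaptive methods of [7]–[10] need convexity. The term $\sqrt{L\rho}\,\Delta/\varepsilon^2$ comes from proximal-point schemes [12], and the term $\rho\Delta\sigma^2/\varepsilon^4$ from [13], [14]. With known constants and the Euclidean norm, such a scheme with an accelerated stochastic inner solver gives (2) up to logarithms. Lan et al. [15] removed the need for the constants when gradients and function values are exact. Under noise, grid search matches tuned SGD at a logarithmic cost [16], [17]. Table I summarizes the comparison.

Our analysis borrows several ideas. Choosing the increments by online learning is due to Cutkosky et al. [18], with discounting added in [19] and weak convexity used in [20]. That approach also yields acceleration under a Lipschitz Hessian [18], [21], which we do not assume. Accumulating gradient differences and cancelling them against Bregman divergences follows [8], [9]. Our normalization is an optimistic, discounted form of the one in Leon [11], which Kovalev [10] accelerated for convex problems. The cooldown passes through geometric scales, as recursive regularization does [13], [24], but it leaves the objective unchanged.

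**Table I.** Leading terms of the oracle complexity, each in the method's own geometry.

| Method | Oracle calls | Noise | Learns a preconditioner | Constants used |
|---|---|---|---|---|
| AdaGrad [5] | $\tilde{\mathcal O}(L\Delta/\varepsilon^2+(L\Delta\sigma^2+\sigma^4)/\varepsilon^4)$ | yes | yes | $L,\Delta$ |
| Grid search [16], [17] | $\tilde{\mathcal O}(L\Delta/\varepsilon^2+L\Delta\sigma^2/\varepsilon^4)$ | yes | no | ranges |
| Proximal point | $\tilde{\mathcal O}(N)$ | yes | no | $L,\rho,\sigma$ |
| Lan et al. [15] | $\mathcal O(\sqrt{L\rho}\,\Delta/\varepsilon^2)$ | no | no | none |
| Theorem 3 | $\mathcal O(N)$ | yes | yes | none |

## II. Preliminaries

**Notations.** To treat all geometries at once, we let $x$ range over the space $\mathcal X$ of block-diagonal matrices with fixed rectangular block shapes and $p$ rows in total. The inner product is $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, the spectral norm is $\|\cdot\|$, and its dual, the nuclear norm, is $\|\cdot\|_*$. There are three main cases.

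- With $1\times1$ blocks, the norms are $\ell_\infty$ and $\ell_1$, and all operations are coordinate-wise.
- With a single $1\times d$ block, both norms are Euclidean and the learning rate is a scalar.
- With one block per weight matrix, we obtain the geometry of Muon [25].

For $H\succeq0$, put $\|A\|_H^2=\operatorname{tr}(A^\top HA)$. Negative matrix powers use the pseudo-inverse, and $[A_1,\dots,A_k]$ places matrices side by side. Let $\operatorname{pol}(A)=(AA^\top)^{-1/2}A$. We use the standard facts

$$\|A\|_*=\operatorname{tr}(AA^\top)^{1/2}=\langle\operatorname{pol}(A),A\rangle,\qquad \|\operatorname{pol}(A)\|\le1,$$

$$\|A\|_H^2\le\operatorname{tr}(H)\|A\|^2,\qquad \langle A,B\rangle\le\|A\|_H\|B\|_{H^{-1}}. \tag{3}$$

The last inequality requires the columns of $B$ to lie in the range of $H$. Multiplying columns by numbers in $[0,1]$ does not increase the nuclear norm.

**Assumptions.** The function $f$ is continuously differentiable. For some $L>0$, $\rho\in[0,L]$, $\sigma\ge0$ and $r\in(0,\infty]$, the following hold.

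**(A1)** A query at $x$ returns $g=\nabla f(x)+\xi\in\mathcal X$. Given $x$, the noise $\xi=\xi(x)$ is independent of the past and has mean zero.

**(A2)** For all $x,y$, we have $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\frac\rho2\|y-x\|^2$.

**(A3)** For each closed ball of radius $r$ there are $p\times p$ matrices $H\succeq0$ and $\Sigma\succ0$, with $\operatorname{tr}H\le L$ and $\operatorname{tr}\Sigma=1$, such that for all $x,y$ in the ball,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_H^2,\qquad \mathbb E\|\xi(x)\|_{\Sigma^{-1}}^2\le\sigma^2.$$

In the Euclidean case, (A3) is the usual smoothness and variance assumption. In the coordinate-wise case one may take $L=\sum_kL_k$ and $\sigma=\sum_k\sigma_k$, where $\operatorname{diag}(L_k)$ bounds the Hessian on the ball and $\sigma_k^2$ bounds the variance of coordinate $k$. Gradients need not be bounded, and no algorithm below is given $H$ or $\Sigma$.

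Taking $r=\infty$ gives global assumptions, but a finite $r$ can give much smaller constants. For the softmax loss $\log\sum_{k=1}^de^{x_k}-\langle\pi,x\rangle$, the coordinate-wise assumption holds with $L=e^{2r}$. A single global $H$ must have trace at least $d/4$ when $d\ge2$.

## III. Weighted AdaGrad with Self-Normalized Momentum

### A. Nesterov Momentum

We parametrize the momentum factor by an integer memory $n\ge2$, setting $\mu=1-1/n$. Define

$$m_t=\mu m_{t-1}+g_t,\qquad h_t=\mu m_t+g_t.$$

With a constant learning rate, Nesterov's method moves along $-h_t$. The vector $h_t$ predicts $m_{t+1}$, with error

$$m_{t+1}-h_t=g_{t+1}-g_t=:e_{t+1}. \tag{4}$$

### B. Weighted Adaptive Learning Rate

We accumulate these errors with the exponential weights $a_s=\mu^{-2s}$, and we include the direction itself in the denominator:

$$V_t=\frac1{a_t}\sum_{s=1}^ta_se_se_s^\top,\qquad u_t=(h_th_t^\top+\mu^2V_t)^{-1/2}h_t. \tag{5}$$

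Coordinate-wise, this reads $u_{t,k}=h_{t,k}/\sqrt{h_{t,k}^2+\mu^2V_{t,k}}$. In every geometry, $u_t\in\mathcal X$ and $\|u_t\|\le1$.

### C. AdaSNM

**Algorithm 1:** $\mathrm{AdaSNM}(x_0,\eta,n,T)$.

1. Set $\mu=1-1/n$, $m_0=0$, $V_0=0$. Sample $g_0$ at $x_0$.
2. For $t=0,\dots,T-1$:
   - Compute $h_t=\mu m_t+g_t$ and $u_t$ from (5).
   - Set $x_{t+1}=x_t-\eta u_t$, and sample $g_{t+1}$ there.
   - Set $m_{t+1}=\mu m_t+g_{t+1}$ and $V_{t+1}=\mu^2V_t+e_{t+1}e_{t+1}^\top$.

A *random iterate* of a run is $x_\tau$ with $\tau$ uniform on $\{1,\dots,T\}$. The cooldown consists of logarithmically many further runs with halving learning rates.

**Algorithm 2:** $\mathrm{Cool}(x,R,n)$.

1. Set $\ell=\lceil2\log_2n\rceil$.
2. For $j=1,\dots,\ell$, replace $x$ by a random iterate of $\mathrm{AdaSNM}\big(x,\ 2^{-j}R/(\ell^3n),\ \ell^2n,\ 2\ell^3n\big)$.
3. Return $x$.

It uses at most $3\ell^4n$ oracle calls.

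### D. Convergence Results

We measure stationarity at scale $R>0$ by the slope

$$\Phi_R(x)=\max_{\|y-x\|\le R}\frac{f(x)-f(y)}R.$$

It satisfies $\Phi_R(x_0)\le\Delta/R$, and $\Phi_R(x)\to\|\nabla f(x)\|_*$ as $R\to0$. A run of AdaSNM transfers a bound on the slope from a large scale to a smaller one.

**Theorem 1.** *Assume (A1)–(A3). Let $n$ divide $T$, let $16n\eta\le r$, and let $R\ge n\eta$. From any starting point $x_0$, a random iterate of Algorithm 1 satisfies*

$$\mathbb E\,\Phi_R(x_\tau)\le\Big(1+\frac{2n\eta}R\Big)\Big[\Phi_{\eta T}(x_0)+\frac{128L\eta}n+145\rho\eta+\frac{71\sigma}{\sqrt n}\Big]+5\rho R.$$

**Remark 1.** At $R=n\eta$, the bound has order

$$\frac\Delta{\eta T}+(1-\mu)L\eta+\sqrt{1-\mu}\,\sigma+\frac{\rho\eta}{1-\mu}.$$

More momentum reduces both the smoothness term and the noise term.

**Theorem 2.** *Assume (A1)–(A3). Let $0<16R\le r$, and let $n\ge2$ and $J\ge1$ be integers. Take a random iterate $x_\tau$ of $\mathrm{AdaSNM}(x_0,R/n,n,Jn)$, and let $\hat x=\mathrm{Cool}(x_\tau,R,n)$. Then, for a universal constant $C_0$,*

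$$\mathbb E\|\nabla f(\hat x)\|_*\le C_0\Big(\frac\Delta{JR}+\rho R+\frac{LR}{n^2}+\frac\sigma{\sqrt n}\Big).$$

Put $R_\varepsilon=\min\{\varepsilon/\rho,\Delta/\varepsilon\}$, where $\varepsilon/0=\infty$.

**Corollary 1.** *If $r\ge16R_\varepsilon$, then $\mathbb E\|\nabla f(\hat x)\|_*\le4C_0\varepsilon$ is reached with*

$$\mathcal O(N+N_0\log^4N_0)\ \text{ oracle calls},\qquad N_0=3+\frac{\sqrt{L\Delta}}\varepsilon+\frac{\sigma^2}{\varepsilon^2}.$$

For fixed $\rho>0$, the second summand is of lower order as $\varepsilon\to0$. For $\rho=0$, it is the optimal convex complexity up to logarithms [24].

**Remark 2 (optimality).** Two published lower bounds apply in the Euclidean case, in sufficiently high dimension. In each, $c$ is a universal constant.

- For $L'$-Lipschitz gradients, variance $\sigma^2$ and $\varepsilon\le c\sqrt{L'\Delta}$, every randomized algorithm needs $\Omega(L'\Delta\sigma^2/\varepsilon^4)$ calls to reach $\mathbb E\|\nabla f\|_2\le\varepsilon$ [22]. Taking $L'=\rho$ gives the second term of (2).
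- For curvature between $-\rho$ and $L$ and $\varepsilon\le c\sqrt{\rho\Delta}$, every algorithm that moves in the span of past gradients needs $\Omega(\sqrt{L\rho}\,\Delta/\varepsilon^2)$ exact gradients. This is the one-summand case of [23], and it gives the first term.

The bound of [22] also holds in the coordinate-wise geometry. Given a Euclidean instance $\tilde f$ on $\mathbb R^{d'}$, list the $d=2^{d'}$ sign vectors $s_1,\dots,s_d$. Put $Ux=\frac1d\sum_kx_ks_k$ and $f(x)=\tilde f(Ux)$. Since $UU^\top=I/d$, assumptions (A1)–(A3) hold with the same constants, using $H=(L/d)I$ and $\Sigma=I/d$. Khintchine's inequality gives $\|\nabla f(x)\|_1\ge\|\nabla\tilde f(Ux)\|_2/\sqrt2$. An algorithm for $f$ therefore also solves $\tilde f$.

### E. Removing the Problem Constants

A grid search over $(\eta,n)$ would multiply the cost by the size of the grid. We avoid this by making all pairs share one descending sequence of points. A pair stays in use only while it decreases $f$, and the total decrease is at most $\Delta$.

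The decrease must be estimated from gradients alone. Given points $x,y$, an integer $T_0$ and $\kappa\ge1$, put $z=(y-x)/T_0$. For $i=1,\dots,T_0$, draw $s_i,s_i'$ independently and uniformly from $[i-1,i]$. With fresh oracle calls, set

$$\alpha_i=-\langle g(x+s_iz),z\rangle,\qquad \alpha_i'=-\langle g(x+s_i'z),z\rangle,$$

$$\hat P(x,y)=\sum_i\alpha_i-\kappa\Big(\sum_i(\alpha_i-\alpha_i')^2\Big)^{1/2}. \tag{6}$$

**Algorithm 3:** Parameter-free AdaSNM, with inputs $x_0$, accuracy $\varepsilon$, any $\eta_0>0$, and an integer $b\ge12$.

1. Set $x=x_0$, $T_0=2^b$ and $\kappa=20b$. List all pairs $(\eta,n)=(2^{-i}\eta_0,2^j)$ with integers $i,j$, $0\le i\le2b$ and $2\le2^j\le T_0/b^3$, in non-increasing order of $\eta$.
2. Repeat the following trial $4b^2$ times, or until the list is empty.
   - For the first listed pair, run $\mathrm{AdaSNM}(x,\eta,n,T_0)$. Let $y$ be its last iterate.
   - If $\hat P(x,y)>2\varepsilon\eta T_0$, *accept* and set $x=y$.
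   - Otherwise *reject* and delete the pair. Store the candidate $\mathrm{Cool}(x_\tau,n\eta,n)$, where $x_\tau$ is a random iterate of this run.
3. Average $T_0$ fresh gradients at each candidate. Return the candidate $\hat x$ whose average has the smallest nuclear norm, or $x_0$ if there is none.

**Theorem 3.** *There is a universal constant $C$ with the following property. Assume (A1)–(A3), $\varepsilon\le\sqrt{L\Delta}$ and $r\ge16R_\varepsilon$. Put $T=b^22^b$ and*

$$N_1=3+\frac{\Delta/\eta_0+L\eta_0}\varepsilon+\frac{\sigma^2}{\varepsilon^2}.$$

*Algorithm 3 makes at most $310\,T$ oracle calls. If*

$$T\ge C(N+b^6N_1), \tag{7}$$

*then $\|\nabla f(\hat x)\|_*\le C\varepsilon$ with probability at least $0.9$. If the algorithm is run for $b=12,13,\dots$ in turn, then after*

$$\mathcal O\Big(\frac{\sqrt{L\rho}\,\Delta}{\varepsilon^2}+\frac{\rho\Delta\sigma^2}{\varepsilon^4}+N_1\log^6N_1\Big)$$

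*calls it has completed a round satisfying (7), and all later rounds satisfy (7) too.*

**Remark 3.** The guess $\eta_0$ affects only a term of order $\tilde{\mathcal O}(1/\varepsilon)$. In AdaGrad bounds such as [5], the quantity $\Delta/\eta_0+L\eta_0$ enters the leading terms.

## IV. Relationships with AdaUSM and Adam

### A. AdaUSM

AdaSNM keeps two ingredients of [1], weighted accumulation and the Nesterov direction. It changes three things.

- **Placement of the learning rate.** AdaUSM scales each gradient by the learning rate at the time it was observed. We scale the whole direction by the current one. Thus $m_t$ remains a weighted sum of gradients and can certify stationarity (Lemma 4).
- **Self-normalization.** With unit weights and a constant gradient, AdaUSM's step grows to order $\eta/\sqrt{1-\mu}$ when its stabilizer is small. The term $h_th_t^\top$ in (5) keeps our step at most $\eta$.
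- **The accumulated quantity.** We accumulate the prediction errors (4), whose noiseless part is cancelled by curvature (Lemma 3).

The corollary on AccAdaGrad in [1] uses the weights of [7] with a fixed $\mu$. The convex acceleration in [7] comes from a momentum factor tending to one, which that bound does not cover. Theorem 3 gives one algorithm with both behaviors. It needs $\tilde{\mathcal O}(1/\varepsilon+\sigma^2/\varepsilon^2)$ calls on convex problems and attains (2) on non-convex ones.

### B. Adam

In the coordinate-wise case, let $\hat m_t=(1-\mu)h_t$ and $\hat v_t=(1-\mu^2)V_t$ be the usual moving averages. Then

$$u_t=\frac{\hat m_t}{\sqrt{\hat m_t^2+\mu^2\frac{1-\mu}{1+\mu}\,\hat v_t}}.$$

Adam divides by the typical size of a single gradient. AdaSNM divides by the size of the averaged gradient together with an estimate of its standard error. Both use exponential weights, for which the bound of [1] gives no convergence. Here those weights are what allows $H$ and $\Sigma$ to change along the trajectory.

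## V. Conclusions

A weighted AdaGrad method with Nesterov momentum can learn the local geometry and accelerate at the same time in the non-convex stochastic setting. It attains the leading complexity (2) without any problem constant.

These results concern AdaSNM, and we make no such claim for unmodified AdaUSM or Adam. The universal constants are large, the method has not been tested numerically, and Theorem 3 supplies no test for when to stop increasing $b$.

## Appendix: Detailed Proof

Section A establishes the estimates for a single run. Sections B and C derive the theorems from them.

### A. Preliminary Lemmas

**Lemma 1.** *For any $x,z$, the function $\psi(s)=\langle\nabla f(x+sz),z\rangle$ has difference quotients in $[-\rho\|z\|^2,L\|z\|^2]$. For every $R>0$,*

$$\|\nabla f(x)\|_*\le\Phi_R(x)+\frac{LR}2,\qquad \|\nabla f(x)\|_*^2\le2L\,(f(x)-\inf f). \tag{8}$$

*For $\Sigma$ as in (A3) and any matrix $A$ with $p$ rows,*

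$$\|A\|_*\le\|A\|_{\Sigma^{-1}}. \tag{9}$$

*Proof.* Apply (A2) to two points of the line in both orders and add. This gives the lower bound on the quotients. The same step with (A3) and (3) gives the upper bound for nearby points, and subdivision extends it to all points.

Integrating $\psi$ with $z=-\operatorname{pol}(\nabla f(x))$ yields

$$f(x)-f(x+Rz)\ge R\|\nabla f(x)\|_*-LR^2/2.$$

This proves the first part of (8), and maximizing over $R$ proves the second. Finally, $\|A\|_*\le\|\operatorname{pol}(A)\|_\Sigma\|A\|_{\Sigma^{-1}}\le\|A\|_{\Sigma^{-1}}$ by (3). ∎

The next lemma is purely algebraic.

**Lemma 2.** *Let $K_t=\operatorname{tr}(m_tm_t^\top+V_t)^{1/2}$ and $q_t=\operatorname{tr}V_t^{1/2}$. For $t\ge1$,*

$$K_t-\mu K_{t-1}\le\langle g_t,u_{t-1}\rangle+8(q_t-\mu q_{t-1}).$$

*Proof.* Put $Q_0=\mu V_{t-1}^{1/2}$ and $Q=V_t^{1/2}$, so that $Q^2=Q_0^2+e_te_t^\top$. Define

$$A=[h_{t-1},Q_0,0],\qquad A'=[m_t,Q_0,e_t],\qquad U=\operatorname{pol}(A),\qquad U'=\operatorname{pol}(A').$$

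The first of the three blocks of $U$ is $u_{t-1}$, and the last is zero. Therefore

$$\langle U,A'\rangle=\langle u_{t-1},g_t\rangle+\mu\langle U,[m_{t-1},V_{t-1}^{1/2},0]\rangle\le\langle u_{t-1},g_t\rangle+\mu K_{t-1}.$$

Since $K_t=\langle U',A'\rangle$, it remains to bound $\Gamma=\langle U'-U,A'\rangle\ge0$.

Let $S=(A'A'^\top)^{1/2}$. Then $A'=SU'$, and $S\succeq Q$ by operator monotonicity of the square root. Hence

$$\|U'-U\|_Q^2\le\|U'-U\|_S^2\le2\operatorname{tr}S-2\langle U,A'\rangle=2\Gamma.$$

We also have $\langle U'-U,A\rangle\le0$, and $A'-A=[e_t,0,e_t]$ by (4). The columns of $e_t$ and $Q_0$ lie in the range of $Q$. Thus

$$\Gamma\le\langle U'-U,A'-A\rangle\le\sqrt{2\Gamma}\cdot\sqrt2\,\|e_t\|_{Q^{-1}},$$

which gives $\Gamma\le4\|e_t\|_{Q^{-1}}^2$. By (3), $2\operatorname{tr}Q_0=2\langle I,Q_0\rangle\le\operatorname{tr}Q+\|Q_0\|_{Q^{-1}}^2$. Consequently,

$$\|e_t\|_{Q^{-1}}^2=\operatorname{tr}Q-\|Q_0\|_{Q^{-1}}^2\le2(\operatorname{tr}Q-\operatorname{tr}Q_0)=2(q_t-\mu q_{t-1}).\qquad∎$$

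For a run of length $T$, let $c_t=1/n$ for $t<T$ and $c_T=1$. These weights satisfy

$$\sum_{t=s}^Tc_t\mu^{t-s}=1\qquad(1\le s\le T). \tag{10}$$

Define the noiseless momentum and its average size by

$$\bar m_t=\sum_{s=1}^t\mu^{t-s}\nabla f(x_s),\qquad \beta=\frac1T\sum_{t=1}^Tc_t\|\bar m_t\|_*.$$

When $n$ divides $T$, split time into the windows $I_j=\{(j-1)n+1,\dots,jn\}$. Let $\mathcal F_j$ be the history through $g_{jn}$ for $j\ge1$, and let $\mathcal F_0$ be the history before $g_0$ is drawn. We now show that $\beta$ is small unless $f$ decreases.

**Lemma 3.** *Let $n$ divide $T$ and let $16n\eta\le r$. There are non-negative, $\mathcal F_j$-measurable variables $Z_j$ with $\mathbb E[Z_j^2\mid\mathcal F_{j-1}]\le71^2\sigma^2n$ such that, on every sample path,*

$$\beta\le\frac{f(x_0)-f(x_T)}{\eta T}+\frac{128L\eta}n+145\rho\eta+\frac1T\sum_{j=1}^{T/n}Z_j.$$

*Proof.* **Step 1: summing Lemma 2.** We have $K_0=q_0=0$ and $\|m_t\|_*\le K_t$, so

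$$\sum_tc_t\|m_t\|_*\le\sum_t\langle g_t,u_{t-1}\rangle+8\sum_tc_tq_t.$$

Note that $q_t=\|[\mu^{t-s}e_s]_{s\le t}\|_*$. With $G_j=\|[e_s]_{s\in I_j}\|_*$, the triangle inequality gives

$$q_t\le\sum_{j:\,(j-1)n<t}\mu^{\max\{t-jn,0\}}G_j.$$

By (10), the total coefficient of $G_j$ in the resulting bound on $\sum_tc_tq_t$ is $(n-1)/n+1\le2$.

Write $g_t=\nabla f(x_t)+\xi_t$ and $D_t=\nabla f(x_t)-\nabla f(x_{t-1})$, so that $e_t=D_t+\xi_t-\xi_{t-1}$. Put

$$\bar G_j=\|[D_t]_{t\in I_j}\|_*,\qquad Y_1=\|[\xi_0,\dots,\xi_n]\|_*,\qquad Y_j=\|[\xi_t]_{t\in I_j}\|_*\quad(j\ge2).$$

Then $G_j\le\bar G_j+2Y_j+Y_{j-1}$, where $Y_0=0$. With $X_j=|\sum_{t\in I_j}\langle\xi_t,u_{t-1}\rangle|$, we obtain

$$\sum_tc_t\|m_t\|_*\le\sum_t\langle\nabla f(x_t),u_{t-1}\rangle+16\sum_j\bar G_j+\sum_j(X_j+48Y_j). \tag{11}$$

**Step 2: cancelling the gradient differences.** Fix $j$, and let $H,\Sigma$ belong to the ball of radius $r$ around $x_{(j-1)n}$. For $t\in I_j$, define

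$$w_t=\Big(\sum_{s\in I_j}D_sD_s^\top\Big)^{-1/2}D_t\in\mathcal X,\qquad y_t=x_{t-1}+16\eta w_t.$$

We have $\sum_{t\in I_j}w_tw_t^\top\preceq I$. It follows that $\|w_t\|\le1$ and $\sum_{t\in I_j}\|w_t\|_H^2\le L$. Also $\sum_{t\in I_j}\langle D_t,w_t\rangle=\bar G_j$.

The points $x_t$ and $y_t$, $t\in I_j$, lie within $(n+15)\eta\le r$ of the center. Since $y_t-x_t=\eta(u_{t-1}+16w_t)$, assumptions (A3) and (A2) give

$$f(y_t)\le f(x_{t-1})+16\eta\langle\nabla f(x_{t-1}),w_t\rangle+128\eta^2\|w_t\|_H^2,$$

$$f(y_t)\ge f(x_t)+\eta\langle\nabla f(x_t),u_{t-1}+16w_t\rangle-145\rho\eta^2.$$

Combine these, divide by $\eta$, and sum over all windows:

$$\sum_t\langle\nabla f(x_t),u_{t-1}\rangle+16\sum_j\bar G_j\le\frac{f(x_0)-f(x_T)}\eta+\frac{128L\eta T}n+145\rho\eta T. \tag{12}$$

No expectation was taken, so it is harmless that $w_t$ depends on later iterates.

**Step 3: the noise.** For $t\in I_j$, let $\nu_t=\sum_{s\in I_j,\,s\le t}\mu^{t-s}\xi_s$. Then $m_t-\bar m_t=\nu_t+\sum_{1\le i<j}\mu^{t-in}\nu_{in}$. By (10),

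$$\sum_tc_t\|m_t-\bar m_t\|_*\le\sum_jX_j',\qquad X_j'=\|\nu_{jn}\|_*+\frac1n\sum_{t\in I_j,\,t<jn}\|\nu_t\|_*. \tag{13}$$

Inequalities (11)–(13) prove the claimed bound with $Z_j=X_j+X_j'+48Y_j$.

Conditionally on $\mathcal F_{j-1}$, the ball of Step 2 is fixed, and so is $\Sigma$. By (9) and the orthogonality of martingale differences, the conditional $L^2$ norms of $X_j$, $X_j'$ and $Y_j$ are at most $\sigma\sqrt n$, $2\sigma\sqrt n$ and $\sigma\sqrt{n+1}$, respectively. Finally, $3+48\sqrt2<71$. ∎

The next lemma turns a small momentum into a small slope. It uses only (A2) and $\|x_{t+1}-x_t\|\le\eta$.

**Lemma 4.** *If $R\ge n\eta$, then on every sample path,*

$$\frac1T\sum_{s=1}^T\Phi_R(x_s)\le\Big(1+\frac{2n\eta}R\Big)\beta+5\rho R.$$

*Proof.* Choose $y_s$ with $\|y_s-x_s\|\le R$ and $f(x_s)-f(y_s)=R\Phi_R(x_s)$. Fix $t$. For $1\le i\le t$, put $\omega_i=\mu^{t-i}/\Omega_t$, where $\Omega_t=\sum_{i=1}^t\mu^{t-i}$. By (A2),

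$$f(x_i)-f(y_s)\le\langle\nabla f(x_i),x_i-x_t\rangle+\langle\nabla f(x_i),x_t-y_s\rangle+\tfrac\rho2\|x_i-y_s\|^2. \tag{14}$$

Multiply by $\omega_i\omega_s$ and sum over $i,s\le t$. The left side becomes $R\sum_s\omega_s\Phi_R(x_s)$. We bound the three terms on the right.

For the first, writing $x_i-x_t$ as a sum of steps gives

$$\sum_{i\le t}\mu^{t-i}\langle\nabla f(x_i),x_i-x_t\rangle=\sum_{k<t}\mu^{t-k}\langle\bar m_k,x_k-x_{k+1}\rangle\le\eta\sum_{k<t}\mu^{t-k}\|\bar m_k\|_*.$$

Under $\omega$, the lag $t-i$ is a geometric variable conditioned to be less than $t$. Its mean is at most $n$ and its second moment is at most $2n^2$. The second term therefore contributes at most $(R+n\eta)\|\bar m_t\|_*/\Omega_t$.

For the third, we use

$$\|x_i-y_s\|^2\le2R^2+2\eta^2\big((t-i)^2+(t-s)^2\big).$$

Its contribution is at most $\rho(R^2+4n^2\eta^2)\le5\rho R^2$. After multiplication by $\Omega_t$, we have

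$$R\sum_{s\le t}\mu^{t-s}\Phi_R(x_s)\le\eta\sum_{k<t}\mu^{t-k}\|\bar m_k\|_*+(R+n\eta)\|\bar m_t\|_*+5\rho R^2\Omega_t.$$

Multiply by $c_t$, sum over $t$, and apply (10). Since $\sum_{k<T}\|\bar m_k\|_*\le nT\beta$ and $\sum_tc_t\Omega_t=T$, we get

$$R\sum_s\Phi_R(x_s)\le(R+2n\eta)T\beta+5\rho R^2T.\qquad∎$$

### B. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Since $\|x_T-x_0\|\le\eta T$, we have $f(x_0)-f(x_T)\le\eta T\,\Phi_{\eta T}(x_0)$. Insert Lemma 3 into Lemma 4 and use $\mathbb EZ_j\le71\sigma\sqrt n$. ∎

The coefficient of $\Phi_{\eta T}(x_0)$ in Theorem 1 can be made close to one. This allows the theorem to be iterated across many scales.

**Lemma 5.** *If $16R\le r$, then $\hat x=\mathrm{Cool}(x,R,n)$ satisfies*

$$\mathbb E\|\nabla f(\hat x)\|_*\le8\Big[\Phi_R(x)+\frac{4LR}{n^2}+15\rho R+\frac{71\sigma}{\sqrt n}\Big].$$

*Proof.* Let $R_j=2^{-j}R$. Let $\phi_j$ be the expected slope at scale $R_j$ after stage $j$, with $\phi_0=\Phi_R(x)$. In stage $j$, the learning rate times the length is $R_{j-1}$, and the learning rate times the memory is $R_j/\ell$.

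Since $n,\ell\ge2$, we have $128/\ell^5\le4$ and $145/(\ell^3n)\le10$. Theorem 1, applied conditionally on the start of the stage, gives

$$\phi_j\le\Big(1+\frac2\ell\Big)\Big[\phi_{j-1}+\frac{4LR_j}{n^2}+15\rho R_j+\frac{71\sigma}{\ell\sqrt n}\Big].$$

Now $(1+2/\ell)^\ell\le e^2$ and $\sum_{j\ge1}R_j\le R$. Thus $\phi_\ell$ is at most $e^2$ times the bracket in the statement. By (8), passing to the gradient norm adds at most $LR_\ell/2\le LR/(2n^2)$. This is absorbed on replacing $e^2$ by $8$. ∎

*Proof of Theorem 2.* Theorem 1 with $\eta=R/n$ and $T=Jn$ gives

$$\mathbb E\,\Phi_R(x_\tau)\le\frac{3\Delta}{JR}+\frac{384LR}{n^2}+224\rho R+\frac{213\sigma}{\sqrt n}.$$

Lemma 5 then proves the theorem with $C_0=8\cdot388$. ∎

*Proof of Corollary 1.* Choose

$$R=R_\varepsilon,\qquad J=\Big\lceil\frac\Delta{R\varepsilon}\Big\rceil,\qquad n=\Big\lceil2+\sqrt{LR/\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\Big\rceil.$$

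Each of the four terms in Theorem 2 is at most $\varepsilon$. From $R\le\Delta/\varepsilon$ we get $n\le N_0$. From $J-1\le\rho\Delta/\varepsilon^2$, $\rho R\le\varepsilon$ and $\rho\le L$ we get $(J-1)n\le4N$. The number of calls is at most $Jn+1+3\ell^4n$, which is $\mathcal O(N+N_0\log^4N_0)$. ∎

### C. Proof of Theorem 3

We first analyze the estimate (6).

**Lemma 6.** *Let $\|y-x\|\le\eta T_0$. Put $P=f(x)-f(y)$ and $E=\kappa^2(L\eta^2+3\eta\sigma\sqrt{T_0})$. With probability at least $1-4/\kappa^2$, both of the following hold.*

*(i) $\hat P\le P+E$.*

*(ii) If $f(x),f(y)\le\inf f+\Delta$, then $P\le\hat P+E+3\kappa\eta\big(L\eta+\sqrt{L\Delta}+\eta\sqrt{L\rho T_0}\big)$.*

*Proof.* Let $\psi(s)=\langle\nabla f(x+sz),z\rangle$ and $M=L\eta^2$. By Lemma 1 and $\rho\le L$, the function $\psi$ is $M$-Lipschitz. Write $\alpha_i=-\psi(s_i)+\zeta_i$ and $\alpha_i'=-\psi(s_i')+\zeta_i'$. By (9), each noise term has mean zero and second moment at most $\eta^2\sigma^2$. Put

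$$v=\sum_i\operatorname{Var}\psi(s_i),\qquad \bar v=\sum_i\big(\psi(s_i)-\psi(s_i')\big)^2.$$

Then $-\sum_i\psi(s_i)$ has mean $P$ and variance $v$. Also $\mathbb E\bar v=2v$ and $\operatorname{Var}\bar v\le2M^2v$. By the inequalities of Chebyshev and Markov, each of the following fails with probability at most $1/\kappa^2$:

$$\Big|P+\sum_i\psi(s_i)\Big|\le\kappa\sqrt v,\qquad |\bar v-2v|\le\kappa M\sqrt{2v},$$

$$\Big|\sum_i\zeta_i\Big|\le\kappa\eta\sigma\sqrt{T_0},\qquad \sum_i(\zeta_i-\zeta_i')^2\le2\kappa^2\eta^2\sigma^2T_0.$$

Suppose all four hold. Since $\kappa M\sqrt{2v}\le v+\kappa^2M^2/2$, we have

$$\sqrt v-\kappa M\le\sqrt{\bar v}\le\sqrt{3v}+\kappa M.$$

The noise changes (6) by at most $3\kappa^2\eta\sigma\sqrt{T_0}$. Therefore

$$P-3\kappa\sqrt v-E\le\hat P\le P+E,$$

which proves (i).

For (ii), the variance of $\psi(s_i)$ is at most a quarter of the squared oscillation of $\psi$ on $[i-1,i]$. Hence $v\le\frac M4\int_0^{T_0}|\psi'|$. Using $\psi'\ge-\rho\eta^2$ and (8),

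$$\int_0^{T_0}|\psi'|\le\psi(T_0)-\psi(0)+2\rho\eta^2T_0\le2\eta\sqrt{2L\Delta}+2\rho\eta^2T_0.$$

Thus $v\le L\eta^3\sqrt{L\Delta}+L\rho\eta^4T_0$, and so $\sqrt v\le\eta\big(L\eta+\sqrt{L\Delta}+\eta\sqrt{L\rho T_0}\big)$. ∎

*Proof of Theorem 3.* **Step 1: the cost.** The list has at most $3b$ learning rates and at most $3b^2$ pairs. The trials cost at most $4b^2(3T_0+1)\le16T$ calls. For each learning rate, the memories sum to at most $2T_0/b^3$. Since $\ell\le2b$, the cooldowns cost at most $3b\cdot3(2b)^4\cdot2T_0/b^3=288T$. The final averages cost at most $3T$.

From now on assume (7), with $C$ sufficiently large. In particular,

$$T_0\ge Cb^4N_1. \tag{15}$$

**Step 2: a good pair.** Let $\eta_*$ be the smallest listed learning rate that is at least $\Delta/(\varepsilon T)$. It exists because $T\ge\Delta/(\eta_0\varepsilon)$, and it satisfies

$$\eta_*\le\max\{2\Delta/(\varepsilon T),\ \eta_0/T_0^2\}. \tag{16}$$

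Use $T\ge CN$ for the first entry of the maximum, and (15) with $\rho\le L$ for the second. In either case,

$$\sqrt{L\rho}\,\eta_*\le2\varepsilon/C,\qquad \rho\sigma^2\eta_*\le2\varepsilon^3/C. \tag{17}$$

Let $n_*$ be the largest power of two not exceeding $\min\{T_0/b^3,\ \varepsilon/(\rho\eta_*)\}$. By (15) and (17), both entries of this minimum are at least $\frac C2\max\{1,\sigma^2/\varepsilon^2,L\eta_*/\varepsilon\}$. Hence $(\eta_*,n_*)$ is listed, $n_*$ divides $T_0$, and

$$\frac{128L\eta_*}{n_*}+145\rho\eta_*+\frac{71\sigma}{\sqrt{n_*}}\le\varepsilon. \tag{18}$$

Put $R=n_*\eta_*$, so that $\rho R\le\varepsilon$. By (15), (16) and $\varepsilon^2\le L\Delta$,

$$R\le\eta_*T_0/b^3\le\max\{\Delta/\varepsilon,\ \varepsilon/L\}=\Delta/\varepsilon.$$

Thus $16R\le16R_\varepsilon\le r$.

**Step 3: a good event.** Let $\mathcal E$ be the event that the conclusions of Lemma 6 hold in every trial, and that every trial with the good pair satisfies

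$$\frac1{T_0}\sum_jZ_j\le\frac{71\sigma}{\sqrt{n_*}}+\varepsilon. \tag{19}$$

The first requirement fails with probability at most $4b^2\cdot4/\kappa^2=0.04$.

For the second, $T_0^{-1}\sum_j(Z_j-\mathbb E[Z_j\mid\mathcal F_{j-1}])$ has variance at most $71^2\sigma^2/T_0$, conditionally on earlier trials. By Chebyshev's inequality, a union bound and (15), this requirement fails with probability at most $4b^2\cdot71^2\sigma^2/(\varepsilon^2T_0)\le0.01$. Hence $\mathbb P(\mathcal E)\ge0.95$.

**Step 4: the good pair is reached and rejected.** Work on $\mathcal E$. By (15), the error in Lemma 6 satisfies $E\le\varepsilon\eta T_0$ for every $\eta\le\eta_0$. Each accepted trial therefore decreases $f$ by more than $\varepsilon\eta T_0$. In particular, the current point always satisfies $f(x)\le f(x_0)$.

While $\eta\ge\eta_*$, this decrease exceeds $\Delta/b^2$, so fewer than $b^2$ such trials are accepted. At most $3b^2$ trials are rejected. The good pair is therefore reached and rejected within $4b^2$ trials.

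Let $P$ be the decrease of $f$ along that rejected run. If $P>0$, then Lemma 6(ii) applies. We have $L\eta_*+\sqrt{L\Delta}\le2\varepsilon N_1$ and $\eta_*\sqrt{L\rho}\le\varepsilon$. By (15), the last term in Lemma 6(ii) is thus at most $\varepsilon\eta_*T_0$. In all cases, $P\le4\varepsilon\eta_*T_0$.

Lemma 3 with (18) and (19) now gives $\beta\le6\varepsilon$. By Lemma 4, the average of $\Phi_R$ over this run is at most $18\varepsilon+5\rho R\le23\varepsilon$.

**Step 5: the output.** The random iterates, cooldowns and final averages do not influence the trials. We may therefore perform them after all trials and condition on the trials. On $\mathcal E$, Lemma 5 and (18) show that the candidate of the good pair has expected gradient norm at most $8(23+15+1)\varepsilon=312\varepsilon$.

By (9) and (15), the nuclear-norm errors of the final averages have expected sum at most $3b^2\sigma/\sqrt{T_0}\le\varepsilon$. The gradient norm at $\hat x$ exceeds that at the good candidate by at most twice this sum. Its conditional expectation is therefore at most $314\varepsilon$. Markov's inequality gives $\|\nabla f(\hat x)\|_*\le6280\,\varepsilon$ with probability at least $0.95^2>0.9$.

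**Step 6: increasing $b$.** Condition (7) is equivalent to

$$\frac N{b^22^b}+\frac{b^4N_1}{2^b}\le\frac1C,$$

and the left side decreases for $b\ge12$. If the condition fails at some $b$, then either $b^22^b<2CN$ or $2^b<2Cb^4N_1$. In the latter case $b=\mathcal O(\log N_1)$ and $b^22^b=\mathcal O(N_1\log^6N_1)$.

The budgets $b^22^b$ grow by a factor between $2$ and $3$ per round. The total cost through the first round satisfying (7) is therefore $\mathcal O(N+N_1\log^6N_1)$. ∎
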